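# Measuring the Curse of Dimensionality: The Minimax Rate of Goodness-of-Fit Testing Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro, Pelletier and Saligrama showed that the minimax $L^2$ separation for one- and two-sample testing of $s$-Hölder densities on $[0,1]^d$ from $m$ observations is $m^{-2s/(4s+d)}$, up to a factor depending on $d$ in an unspecified way. We determine that factor for every $s>0$, $d\ge1$ and $m\ge3$, up to constants free of $m$ and $d$. It is $D^{-(s\wedge1)/2}$, where $D=d$ if $d\le\log m$ and $D=1\vee[\log m/\log(ed/\log m)]$ otherwise. Thus vanishing separations can be detected exactly when $d=m^{o(1)}$, although the chi-squared test is asymptotically powerless once $d\ge3\log m$. A projection test attains the rate. For Lipschitz densities we also find the exact asymptotic constant, both when $1\ll d\ll\log m$ and when $\log m\ll d=m^{o(1)}$.

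## 1 Introduction

Let $X_1,\dots,X_m$ be IID with density $f$ on $Q=[0,1]^d$. The one-sample problem asks whether $f$ is uniform. The two-sample problem asks whether $f$ equals the density $g$ of an independent sample $Y_1,\dots,Y_n$, where $n\ge m$. Extending Ingster [12], Arias-Castro, Pelletier and Saligrama [1] proved that, over a Hölder ball of smoothness $s$ and radius $L$, the smallest detectable $L^2$ distance in both problems lies between

$$c(s,d,L)\,m^{-2s/(4s+d)}\quad\text{and}\quad C(s,d,L)\,m^{-2s/(4s+d)}.\tag{1}$$

Since the constants depend on $d$, this does not compare one dimension with another, and it gives no information when $d$ grows with $m$. We show that, with constants depending only on $(s,L)$, the smallest detectable distance is

$$\rho:=D^{-(s\wedge1)/2}\,m^{-2s/(4s+d)},\qquad 
D:=\begin{cases}d,&d\le\log m,\\[2pt] 1\vee\dfrac{\log m}{\log(ed/\log m)},&d>\log m.\end{cases}\tag{2}$$

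### 1.1 The literature

#### 1.1.1 Fixed dimension

The rate (1) is attained by permutation tests [17]. Over Sobolev balls, kernel tests attain it and adapt to the smoothness at an iterated-logarithm cost [19, 23]. Local rates around a given null are found in [2, 5], and the dependence on the two error probabilities in [16]. These refinements treat the dimension as a constant.

#### 1.1.2 Growing dimension

Ramdas et al. [20] showed that particular kernel tests lose power as $d$ grows. Ingster and Suslina [13, 14] studied minimax detection in Gaussian white noise over Sobolev and tensor-product ellipsoids with $d\to\infty$. They found a change of regime when $d$ is logarithmic in the noise level. The quantity $D$ also governs the approximation numbers of Sobolev embeddings [18], and the same lattice counts govern the $L^2$ approximation of Lipschitz functions on the cube [11].

Lower bounds for ellipsoids do not transfer to our problem. A Hölder density must be nonnegative and obey derivative bounds at every point.

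The closest result under pointwise constraints that we know of concerns regression. Bizeul and Klartag [3] obtain the minimax squared risk $\log d/\log m$ for Lipschitz functions, under the Gaussian measure or on a cube, when $d^5\le m\le e^{c\sqrt d\log d}$. We are not aware of matching testing bounds for Hölder densities that are uniform in $d$, for any $s$.

### 1.2 The curse of dimensionality

In [1], the bound (1) is read as saying that the detectable separation stays away from zero when $d\gg\log m$. This would require $c(s,d,L)$ to be bounded below in $d$, and (2) shows that it is not. The chi-squared test does break down at $d\asymp\log m$. The problem itself breaks down only when $d$ is a power of $m$.

The curse takes a different form. When $d\ge\log m$, the factor $m^{-2s/(4s+d)}$ lies in $[e^{-2s},1]$. The rate is then at best a power of $1/\log m$, and smoothness beyond Lipschitz improves it only by a constant.

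### 1.3 Our contribution

- *Minimax lower bound.* We prove the lower bound in (2) for all $(s,d,m)$. The main step, Lemma 2, changes a Gaussian field on a small set so that its derivatives are everywhere at most a constant times their typical size.
- *Projection test.* A test computable in polynomial time attains (2) in both problems.
- *Exact constants.* For $s=1$ we find the sharp threshold on either side of $d\asymp\log m$.
- *Adaptation.* Not knowing $s$ costs only a constant once $d\ge3\log\log m$.

Several tools are borrowed. The second moment method is Ingster's. A projected Gaussian serves as the prior in the work of Wei, Wainwright and Guntuboyina [24] on cones. Lemma 2 uses the decomposition of a sparse random set into islands, due to Gács [8] (see also [6]), and the counting of binary trees used in percolation of correlated fields [21, 22]. The test statistic is a classical smooth test of Neyman's type.

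### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(Q)$, and $\nabla^jf$ for the $j$th derivative. For a $j$-linear form $T$, let $\|T\|=\sup_{|v_i|\le1}|T[v_1,\dots,v_j]|$ and let $|T|$ be the Euclidean norm of its entries. For $j\ge1$ we have $|T|\le d^{(j-1)/2}\|T\|$.

Throughout, $m\ge3$, $d\ge1$, $L>1$, and $s=r+\alpha$ with $r\ge0$ an integer and $\alpha\in(0,1]$. Put $\bar s=s\wedge1$ and $\omega=m^{2/(4s+d)}$. Then

$$\rho=D^{-\bar s/2}\omega^{-s},\qquad m=\omega^{2s+d/2},\qquad1\le D\le d\wedge\log m.$$

Constants $c,C$ never depend on $m$, $n$ or $d$.

## 2 The one-sample goodness-of-fit problem

### 2.1 Risk and minimax lower bound

Let $\mathcal H_s^d(L)$ consist of the functions $f\in C^r(Q)$ such that, for all $x,y\in Q$,

$$\max_{0\le j\le r}\|\nabla^jf(x)\|\le L,\qquad\|\nabla^rf(x)-\nabla^rf(y)\|\le L|x-y|^\alpha.$$

This is the class of [1]. The norm on derivatives is left unspecified there, since it does not matter for fixed $d$. Here it matters, and we use the operator norm. No choice arises for $s\le1$, and for $s\le2$ it is the Euclidean norm of the gradient.

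The risk of a test $\phi$ is

$$R^{(m)}_\varepsilon(\phi)=\mathbb E_1[\phi]+\sup\{\mathbb E_f[1-\phi]:f\in\mathcal H_s^d(L)\text{ a density},\ \|f-1\|_2\ge\varepsilon\},$$

where $\sup\emptyset=0$. The minimax risk is $R^{(m)}_\varepsilon=\inf_\phi R^{(m)}_\varepsilon(\phi)$.

**Theorem 1.** *For each $\gamma\in(0,1)$ there is $c>0$, depending only on $(s,L,\gamma)$, such that for all $m$ and $d$,*

$$R^{(m)}_\varepsilon\ge1-\gamma\quad\text{if }\varepsilon\le c\rho.$$

### 2.2 The projection test

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\varphi_j(x)=\prod_ip_{j_i}(x_i)$ for $j\in\mathbb N_0^d$. For $\kappa>0$, let $\Pi_\kappa$ be the projection on the span of $\{\varphi_j:|j|\le\kappa\}$, and let $N_\kappa$ be its rank. The cutoff is on the Euclidean norm of $j$.

With $V_i=(\varphi_j(X_i)-\int\varphi_j)_{|j|\le\kappa}$, define

$$T_\kappa=\frac1{m(m-1)}\sum_{i\ne i'}\langle V_i,V_{i'}\rangle,\qquad\phi_{\kappa,a}=\mathbb I\{T_\kappa>a^2L\sqrt{N_\kappa}/m\}.\tag{3}$$

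**Theorem 2.** *Let $\kappa=\sqrt D\,\omega/16$. There is $C$, depending only on $(s,L)$, such that for all $m$, $d$ and $a\ge1$,*

$$R^{(m)}_\varepsilon(\phi_{\kappa,a})\le40/a^2\quad\text{if }\varepsilon\ge Ca\rho.$$

*Remark (Computation).* The kernel $\sum_{|j|\le\kappa}\varphi_j(x)\varphi_j(y)$ is the sum of the coefficients of degree at most $\kappa^2$ of the polynomial $\prod_i\sum_{l\le\kappa}p_l(x_i)p_l(y_i)z^{l^2}$ in $z$. Hence the test takes a number of operations polynomial in $(m,d)$.

## 3 The two-sample goodness-of-fit problem

### 3.1 Risk and minimax lower bound

By symmetry, assume $m\le n$. With $f,g$ ranging over the densities in $\mathcal H_s^d(L)$, let

$$R^{(m,n)}_\varepsilon(\phi)=\sup_f\mathbb E_{f,f}[\phi]+\sup_{\|f-g\|_2\ge\varepsilon}\mathbb E_{f,g}[1-\phi],\qquad R^{(m,n)}_\varepsilon=\inf_\phi R^{(m,n)}_\varepsilon(\phi).$$

**Theorem 3.** *With $c$ as in Theorem 1, $R^{(m,n)}_\varepsilon\ge1-\gamma$ if $\varepsilon\le c\rho$.*

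### 3.2 The projection test and the chi-squared test

We now use (3) with $V_i=(\varphi_j(X_i)-\varphi_j(Y_i))_{|j|\le\kappa}$ for $i\le m$.

**Theorem 4.** *With $\kappa$, $C$ and $a$ as in Theorem 2, $R^{(m,n)}_\varepsilon(\phi_{\kappa,a})\le40/a^2$ if $\varepsilon\ge Ca\rho$.*

**Corollary 1.** *Fix $s$ and $L$. The following hold in both problems.*

*(i) Let $d=d_m$ and $m\to\infty$. The minimax risk tends to zero along some sequence $\varepsilon_m\to0$ if and only if $\log d=o(\log m)$.*

*(ii) Fix a small enough $\varepsilon>0$. For all large $d$, the least $m$ giving minimax risk at most $1/3$ lies between $d^{\,c\varepsilon^{-2/\bar s}}$ and $d^{\,C\varepsilon^{-2/\bar s}}$, where $c,C$ depend only on $(s,L)$.*

The tests of [1] cannot achieve this. They are based on the statistics $\Gamma_k$, defined as the sum over the $k^d$ regular bins of the squared difference between the $X$-count and the $Y$-count, with $m=n$. In the one-sample problem the $Y$-count is replaced by $mk^{-d}$.

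**Proposition 1.** *If $d\ge2$ and the alternative is nonempty, every test that is a function of $(\Gamma_k)_{k\ge1}$ has risk at least $1-6Lm^22^{-d}$.*

## 4 Exact constants for Lipschitz densities

Let $s=1$ and $m\to\infty$. Define

$$\rho_*=\begin{cases}L\sqrt{\dfrac e{2\pi d}}\;m^{-2/(4+d)},&\text{in regime I: }d\to\infty,\ d=o(\log m),\\[10pt]\dfrac L\pi\sqrt{\dfrac{\log(d/\log m)}{2\log m}},&\text{in regime II: }d/\log m\to\infty,\ \log d=o(\log m).\end{cases}$$

**Theorem 5.** *In either regime, for fixed $b>0$, both $R^{(m)}_{b\rho_*}$ and $R^{(m,m)}_{2b\rho_*}$ tend to $1$ if $b<1$ and to $0$ if $b>1$.*

The upper bound uses the Lipschitz condition only through $\int|\nabla f|^2\le L^2$. This defines an ellipsoid, the setting in which sharp testing constants are classical [7]. The content of the lower bound is that positivity and the pointwise constraint do not move the threshold. When $d\asymp\log m$ or $s\ne1$, we obtain the rate but not the exact constant.

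## 5 Adaptation to unknown smoothness

As in [1], we combine dyadic scales. Let $B=1+\lfloor(2/d)\log_2m\rfloor$ and $\kappa_b=2^b\sqrt D/16$. The test $\phi=\max_{0\le b<B}\phi_{\kappa_b,\,aB^{1/4}}$ does not depend on $s$.

**Proposition 2.** *In both problems, for every $s>0$ and $a\ge1$, the risk of $\phi$ is at most $40/a^2$ if*

$$\varepsilon\ge C(s,L)\,a\,(1+2^{-d/2}\log m)^{1/4}\rho.$$

The extra factor is bounded when $d\ge3\log\log m$. For fixed $d$ it is larger than the iterated logarithm of [10, 19, 23].

## 6 Proofs

We use three standard Gaussian inequalities [4, Chapters 5 and 13].

- **(G1)** If $\Phi$ is a centered $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^\Phi\le e^{K^2/2}$.
- **(G2)** If $S$ is the supremum of a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$, then $\mathbb P(S\ge\mathbb ES+u)\le e^{-u^2/(2\sigma^2)}$ for $u>0$.
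- **(G3)** If a centered Gaussian process is indexed by a subset of a ball of radius $a$ in $\mathbb R^k$, and $\mathbb E(Z_u-Z_v)^2\le b^2|u-v|^2$, then $\mathbb E\sup Z\le ab\sqrt k$.

### 6.1 A projected Gaussian prior

Let $L_0=\frac12\min(1,L-1)$ and $\mathcal B=\{h\in\mathcal H_s^d(L):\|h\|_\infty\le L_0\}$. Let $G$ be a continuous centered Gaussian field on $Q$ with unit variance. The eigenvalues $\lambda_i$ of its covariance operator sum to one. Put

$$\Psi(\lambda)=\sum_{i:\,\lambda_i>\lambda}\lambda_i.$$

Distances between functions are taken in $L^2(Q)$.

**Lemma 1.** *Let $\varepsilon>0$, $0<\delta\le1/36$ and $\lambda_*=\delta^2/(1\vee m^2\varepsilon^4)$. Suppose that*

$$\text{(a)}\ \ \Psi(\lambda_*)\le\delta^2,\qquad\text{(b)}\ \ \mathbb E\operatorname{dist}(\varepsilon G,\mathcal B)\le\delta\varepsilon.$$

*Then, with $\varepsilon'=(1-\sqrt\delta)\varepsilon$, both $R^{(m)}_{\varepsilon'}$ and $R^{(m,m)}_{2\varepsilon'}$ are at least $1-6\sqrt\delta$.*

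*Proof.* The set $\mathcal K=\{h-\int h:h\in\mathcal B\}$ is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem. For $h\in\mathcal K$, both $1+h$ and $1-h$ are densities in $\mathcal H_s^d(L)$.

Write the Karhunen–Loève expansion $G=\sum_i\sqrt{\lambda_i}\,\xi_ie_i$, and let $G_0$ retain the terms with $\lambda_i\le\lambda_*$. Let $h$ be the nearest point of $\mathcal K$ to $\varepsilon G_0$. The prior is $f=1+h$, together with $g=1-h$ in the two-sample problem. Under the null, all observations are uniform.

We first check the separation. By (a), every eigenvalue is at most $\delta^2$, so $\mathbb E|\int G|\le\delta$. Also $\mathbb E\|G-G_0\|_2\le\delta$. Since centering is a contraction, (b) gives $\mathbb E\|\varepsilon G_0-h\|_2\le3\delta\varepsilon$. Moreover,

$$\mathbb E\big|\|G_0\|_2-1\big|\le\mathbb E\big|\|G_0\|_2^2-1\big|\le\delta^2+\sqrt{2\lambda_*}\le2\delta.$$

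By Markov's inequality, $\mathbb P(\|h\|_2<\varepsilon')\le5\sqrt\delta$.

Next, let $h'$ be an independent copy of $h$. The likelihood ratio of the mixture has second moment $\mathbb E(1+\langle h,h'\rangle)^k$ under the null, where $k=m$ or $2m$, and $1+\langle h,h'\rangle\ge0$.

The projection on $\mathcal K$ is odd and 1-Lipschitz. So, given $h'$, the variable $\langle h,h'\rangle$ is an odd, hence centered, function of $\xi$ with Lipschitz constant $\varepsilon\sqrt{\lambda_*}\|h'\|_2$. We apply (G1) to finite truncations of $G_0$ and pass to the limit by bounded convergence. Since $\|h\|_2\le\varepsilon\|G_0\|_2$, this gives

$$\mathbb E(1+\langle h,h'\rangle)^k\le\mathbb Ee^{k\langle h,h'\rangle}\le\mathbb Ee^{2\delta^2\|G_0\|_2^2}\le(1-4\delta^2)^{-1/2}\le1+4\delta^2.$$

The third inequality is Jensen's, applied to $\|G_0\|_2^2\le\sum_i\lambda_i\xi_i^2$. The mixture is therefore within $\delta$ of the null in total variation, and every test has risk at least $1-\delta-5\sqrt\delta$. ∎

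### 6.2 Removing the peaks of a Gaussian field

Let $F$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|x-y|^2/2}$. Fix an integer $q\ge1$. The $j$th derivative of $e^{-|x|^2/2}$ has operator norm at most $C_j(1+|x|)^je^{-|x|^2/2}$. Hence, for $j,j'\le q+1$ and tuples $v,v'$ of vectors in the unit ball,

$$\big|\operatorname{Cov}\big(\nabla^jF(x)[v],\nabla^{j'}F(y)[v']\big)\big|\le C_qe^{-|x-y|^2/4}.\tag{4}$$

Define

$$S_z=\max_{0\le j\le q}\ \sup_{|x-z|\le1}\|\nabla^jF(x)\|.$$

By (4), the map $(x,v)\mapsto\nabla^jF(x)[v]$ is $C_q$-Lipschitz in mean square on a product of $j+1$ unit balls. So (G3) gives

$$\mathbb ES_z\le C_q\sqrt d.\tag{5}$$

On a large set, $S_z$ has peaks far above $\sqrt d$, and a union bound would lose a logarithmic factor. The next lemma removes the peaks instead.

**Lemma 2.** *Let $\eta\in(0,1)$ and let $W\subset\mathbb R^d$ be bounded. There is a random set $\mathcal E$ with $\mathbb P(x\in\mathcal E)\le\eta$ for every $x$, and a random smooth function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ outside $\mathcal E$, such that*

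$$\|\nabla^j(\chi F)(x)\|\le C(q,\eta)\sqrt d\qquad\text{for all }x\in W,\ j\le q.$$

*Proof.* In this proof $c,C$ depend only on $q$. Let $\Lambda$ be a maximal subset of $W$ with pairwise distances at least 1. It is finite, and the unit balls around its points cover $W$. A ball of radius $u\ge1$ contains at most $(3u)^d$ of its points.

*Construction.* Let $\ell_k=40^k$. For a level $t$ to be chosen, define

$$B_0=\{z\in\Lambda:S_z>t\sqrt d\},\qquad B_{k+1}=\{z\in B_k:\ \ell_k<|z-z'|\le8\ell_k\text{ for some }z'\in B_k\}.$$

These sets are eventually empty because $W$ is bounded. Let $Z_k$ be a maximal subset of $B_k\setminus B_{k+1}$ with pairwise distances exceeding $\ell_k$, chosen by a fixed rule. By the definition of $B_{k+1}$, these distances in fact exceed $8\ell_k$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,9]$ and to 0 on $[16,\infty)$. Set

$$\chi_k(x)=1-\sum_{z\in Z_k}\theta\big(|x-z|^2/\ell_k^2\big),\qquad\chi=\prod_k\chi_k,\qquad\mathcal E=\bigcup_k\{x:\operatorname{dist}(x,B_k)\le4\ell_k\}.$$

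The terms in $\chi_k$ have disjoint supports. So $0\le\chi\le1$, and $\chi=1$ outside $\mathcal E$.

*Derivatives.* By the chain rule, $\|\nabla^j\chi_k\|\le C\ell_k^{-j}$ for $1\le j\le q$. The norm $\sum_{j\le q}\sup_x\|\nabla^j\cdot\|/j!$ is submultiplicative by Leibniz's rule. Its value at $\chi$ is thus at most $\prod_k(1+C/\ell_k)\le C$.

Take $x\in W$ and $z\in\Lambda$ with $|x-z|\le1$. If $z\notin B_0$, Leibniz's rule gives $\|\nabla^j(\chi F)(x)\|\le Ct\sqrt d$. Otherwise $z\in B_k\setminus B_{k+1}$ for some $k$. Then $x$ is within $2\ell_k$ of $Z_k$, so $\chi$ vanishes in a neighborhood of $x$.

*The size of $\mathcal E$.* A 0-tree rooted at $z\in\Lambda$ is the set $\{z\}$. A $(k+1)$-tree rooted at $z$ is the union of a $k$-tree rooted at $z$ and a $k$-tree rooted at some $z'\in\Lambda$ with $\ell_k<|z-z'|\le8\ell_k$. By induction, each point of $B_k$ is the root of a $k$-tree contained in $B_0$.

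A $k$-tree lies within $8\sum_{i<k}\ell_i\le\ell_k/4$ of its root. The two halves of a $(k+1)$-tree are therefore at least $\ell_k/2$ apart. It follows that a $k$-tree $T$ has $2^k$ points. Seen from any one of them, the others form groups of sizes $2^i$, $i<k$, at distances at least $\ell_i/2$.

The sum $\sum_{z\in T}S_z$ is the supremum of the Gaussian variables $\sum_{z\in T}\pm\nabla^{j_z}F(x_z)[v_z]$, where $|x_z-z|\le1$. By (4), their variances are at most

$$C2^k\Big(1+\sum_{i\ge0}2^ie^{-(\ell_i/2-2)_+^2/4}\Big)\le C2^k.$$

By (5) and (G2), for $t$ larger than a constant,

$$\mathbb P(T\subset B_0)\le\mathbb P\Big(\sum_{z\in T}S_z>2^kt\sqrt d\Big)\le e^{-ct^2d2^k}.$$

Let $n_k$ be the largest number of $k$-trees with a given root. Then $n_0=1$ and $n_{k+1}\le(24\ell_k)^dn_k^2$, so

$$\log n_k\le d2^k\sum_{i\ge0}2^{-i-1}\log(24\ell_i)\le Cd2^k.$$

At most $(12\ell_k)^d\le e^{Cd2^k}$ roots lie within $4\ell_k$ of a given $x$. Therefore

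$$\mathbb P(x\in\mathcal E)\le\sum_{k\ge0}e^{-(ct^2-C)d2^k},$$

which is at most $\eta$ for all $d\ge1$ once $t=t(q,\eta)$ is large. ∎

### 6.3 The spectrum of the field

For $w>0$, and for $\psi(t)=t$ or $\psi(t)=\sqrt2\cos\pi t$, let

$$G(x)=F\big(w\psi(x_1),\dots,w\psi(x_d)\big),\qquad x\in Q.\tag{6}$$

Its covariance operator is $\Sigma^{\otimes d}$, where $\Sigma$ has kernel $\exp(-w^2(\psi(t)-\psi(t'))^2/2)$ on $[0,1]$. Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $\Sigma$, which sum to one. Let $p=1-\mu_0$.

**Lemma 3.**

*(i) For $\eta\in(0,1)$, $\Psi(p^{(1-\eta)dp})\le1/(\eta^2dp)$.*

*(ii) If $\psi(t)=t$ and $w\le1$, then $w^2/24\le p\le w^2/12$. If $\psi(t)=\sqrt2\cos\pi t$, then $p\sim w^2$ as $w\to0$.*

*(iii) If $\psi(t)=t$, then $\mu_0\le\sqrt{2\pi}/w$. Moreover, for each $a>0$, as $w\to\infty$,*

$$\sum_l\mu_l^{1+a}\sim(\sqrt{2\pi}/w)^a(1+a)^{-1/2}.$$

*Proof.* (i) Draw $j\in\mathbb N_0^d$ with probability $\lambda_j=\prod_i\mu_{j_i}$. The number $J$ of its nonzero coordinates is binomial with parameters $(d,p)$, and $\lambda_j\le p^J$. Apply Chebyshev's inequality to $J$.

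(ii) Let $\zeta=w^2(\psi(t)-\psi(t'))^2$, with $t,t'$ independent and uniform. Comparing $\mu_0$ with $\langle1,\Sigma1\rangle$ and with the Hilbert–Schmidt norm gives

$$\mathbb Ee^{-\zeta/2}\le\mu_0\le(\mathbb Ee^{-\zeta})^{1/2}.$$

In the first case, use $\mathbb E\zeta=w^2/6$ and $1-u\le e^{-u}\le1-u/2$ on $[0,1]$. In the second, $\mathbb E\zeta=2w^2$ and both sides equal $1-w^2+O(w^4)$.

(iii) The first claim is Young's inequality. The second is an instance of the Kac–Murdock–Szegő theorem [15], and has a short proof. Let $k(u)=e^{-u^2/2}$. For integer $a\ge0$, a change of variables and dominated convergence give

$$w^a\operatorname{tr}\Sigma^{a+1}\to k^{*(a+1)}(0)=(2\pi)^{a/2}(1+a)^{-1/2}.$$

Consider the law on $[0,1]$ with mass $\mu_l$ at $w\mu_l/\sqrt{2\pi}$. Its moments converge to those of $e^{-\xi^2/2}$, where $\xi$ is standard normal. It therefore converges weakly, which gives the claim for real $a>0$. ∎

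### 6.4 Proof of Theorems 1 and 3

Theorem 3 follows from Theorem 1 and the inequality $R^{(m)}_\varepsilon\le R^{(m,n)}_\varepsilon$, obtained by simulating a uniform $Y$-sample [1, Lemma 1].

For Theorem 1, let $\delta=\gamma^2/36$ and $\varepsilon=c_0\rho$, with $c_0\le1$ to be chosen. We verify the conditions of Lemma 1 for the field (6) with $\psi(t)=t$. The theorem then holds with $c=c_0/2$.

*Condition (a).* Let $A>1$ be large, depending only on $\delta$.

If $d<A^2D$, take $w=A\omega$. By Lemma 3(iii), all eigenvalues are at most $(\sqrt{2\pi}/A)^d\omega^{-d}\le\delta^2\omega^{-d}$. This is at most $\lambda_*$, because $m^2\varepsilon^4\le\omega^d$. Hence $\Psi(\lambda_*)=0$.

If $d\ge A^2D$, take $w=A\sqrt{D/d}\le1$. Here $d>\log m$, and so

$$D\log(ed/D)\ge D\log(ed/\log m)\ge\log m.$$

By Lemma 3(ii), $dp\ge A^2D/24$ and

$$\log\frac1p\ge1+\log\frac d{A^2D}\ge\frac{\log(ed/D)}{\log(eA^2)},$$

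where we used $(1+u)(1+v)\ge1+u+v$ for $u,v\ge0$. For large $A$ it follows that

$$p^{dp/2}\le m^{-A^2/(48\log(eA^2))}\le\delta^2m^{-2}\le\lambda_*.$$

Lemma 3(i) with $\eta=1/2$ gives $\Psi(\lambda_*)\le96/A^2\le\delta^2$.

*Condition (b).* In both cases, $\sqrt d\,w^j\le A^{j+1}\sqrt D\,\omega^j$ for $j\ge1$. Apply Lemma 2 with $q=r+1$, $W=wQ$ and $\eta=(\delta/2)^4/3$. The function $\tilde G(x)=(\chi F)(wx)$ satisfies

$$\|\nabla^j\tilde G\|\le C_1\sqrt D\,\omega^j\quad\text{on }Q,\qquad1\le j\le r+1,\tag{7}$$

where $C_1=C_1(s,\delta)$.

For $M\ge4/\delta$, let $h=\varepsilon M\sin(\tilde G/M)$. Since $|\tilde G|\le|G|$ and $|\sin u-u|\le u^2$,

$$|h(x)/\varepsilon-G(x)|\le G(x)^2/M+|G(x)|\,\mathbb I\{wx\in\mathcal E\}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|h/\varepsilon-G\|_2\le\sqrt3/M+(3\eta)^{1/4}\le\delta$. It remains to choose $M$ and $c_0$ so that $h\in\mathcal B$.

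If $s\le1$, take $M=4/\delta$. Then $\|h\|_\infty\le c_0M$. By (7) and the inequality $1\wedge u\le u^s$,

$$|h(x)-h(y)|\le\varepsilon(2M\vee C_1)\big(\sqrt D\,\omega|x-y|\big)^s=c_0(2M\vee C_1)|x-y|^s.$$

So $h\in\mathcal B$ for small $c_0$.

If $s>1$, take $M=L_0/\varepsilon$, which is at least $4/\delta$ for small $c_0$. Then $\|h\|_\infty\le L_0$. By (7), $\|\nabla^j(\tilde G/M)\|\le(c_0C_1/L_0)\,\omega^{j-s}$. Assume $c_0C_1\le L_0$. Faà di Bruno's formula, a sum over the partitions $P$ of $\{1,\dots,j\}$, gives

$$\|\nabla^jh\|\le L_0\sum_P(c_0C_1/L_0)^{\#P}\omega^{j-s\#P}\le C_2c_0\,\omega^{j-s},\qquad1\le j\le r+1.$$

The derivatives of orders $1,\dots,r$ are thus bounded by $C_2c_0$, and

$$\|\nabla^rh(x)-\nabla^rh(y)\|\le2C_2c_0\,\omega^{-\alpha}\big(1\wedge\omega|x-y|\big)\le2C_2c_0|x-y|^\alpha.$$

Again $h\in\mathcal B$ for small $c_0=c_0(s,L,\gamma)$. ∎

### 6.5 The projection test

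We treat both problems together, with $g=1$ in the one-sample case.

**Lemma 4.** *For $a\ge1$, the test $\phi_{\kappa,a}$ has size at most $12/a^4$. Its type II error is at most $28/a^2$ whenever*

$$\|\Pi_\kappa(f-g)\|_2^2\ge2a^2L\sqrt{N_\kappa}/m.$$

*The same holds for any orthonormal system $(\varphi_j)$.*

*Proof.* The mean $v$ of $V_1$ satisfies $|v|=\|\Pi_\kappa(f-g)\|_2$. Since $f,g\le L$, the covariance matrix $S$ of $V_1$ satisfies $S\preceq2LI$. We have $\mathbb ET_\kappa=|v|^2$, and the Hoeffding decomposition gives

$$\operatorname{Var}T_\kappa=\frac{4v^\top Sv}m+\frac{2\operatorname{tr}S^2}{m(m-1)}\le\frac{8L|v|^2}m+\frac{12L^2N_\kappa}{m^2}.$$

Chebyshev's inequality bounds the size by $12/a^4$. It bounds the type II error by $4\operatorname{Var}(T_\kappa)/|v|^4\le16/a^2+12/a^4$. ∎

The next lemma is a Jackson inequality with explicit dependence on $d$. For the Lipschitz case, see [3, 11].

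**Lemma 5.** *For $h\in\mathcal H_s^d(L)$ and $\kappa>0$,*

$$\|h-\Pi_\kappa h\|_2\le C_sL\,\kappa^{-\bar s}\big(1\wedge\sqrt d/\kappa\big)^{s-\bar s}.$$

*Proof.* The Legendre polynomials satisfy the classical identity

$$\int_0^1(t(1-t))^b\,p_l^{(b)}(t)\,p_{l'}^{(b)}(t)\,dt=\mathbb I\{l=l'\}\prod_{i=0}^{b-1}(l-i)(l+i+1).$$

For $b\le q$ the product is at least $(l-q+1)_+^{2b}$, with $0^0=1$. Since $t(1-t)\le1$, the multinomial theorem shows that every polynomial $u$ satisfies

$$\int|\nabla^qu|^2=\sum_{\beta_1+\dots+\beta_d=q}\frac{q!}{\beta!}\int(\partial^\beta u)^2\ge\sum_j\langle u,\varphi_j\rangle^2\Big(\sum_i(j_i-q+1)_+^2\Big)^q.$$

By density, this extends to the Sobolev space $W^{q,2}(Q)$. The inner sum is at least $(|j|-(q-1)\sqrt d)_+^2$. Hence, for $\kappa>(q-1)\sqrt d$,

$$\|u-\Pi_\kappa u\|_2\le\big(\kappa-(q-1)\sqrt d\big)^{-q}\Big(\int|\nabla^qu|^2\Big)^{1/2}.\tag{8}$$

Suppose $s\le1$. The function $u(x)=\min_{y\in Q}\{h(y)+L\kappa^{1-s}|x-y|\}$ is $L\kappa^{1-s}$-Lipschitz, and

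$$0\le h-u\le L\sup_{t\ge0}(t^s-\kappa^{1-s}t)\le L\kappa^{-s}.$$

By (8) with $q=1$, $\|h-\Pi_\kappa h\|_2\le2L\kappa^{-s}$.

Suppose $s>1$. Then (8) with $q=1$ gives the bound $L/\kappa$, which suffices if $\kappa\le2r\sqrt d$. Otherwise, let $\sigma=1/\kappa\le1/2$. Let $U$ have independent coordinates with density $\vartheta(t)=2\sin^2\pi t$ on $[0,1]$, and put

$$u(x)=(1-\sigma)^{-r}\,\mathbb Eh\big((1-\sigma)x+\sigma U\big),\qquad\Delta_x=\nabla^rh\big((1-\sigma)x+\sigma U\big)-\nabla^rh(x).$$

All arguments lie in $Q$, and

$$|\Delta_x|\le H:=Ld^{(r-1)/2}(\sigma\sqrt d)^\alpha.$$

Thus $|\nabla^r(u-h)(x)|=|\mathbb E\Delta_x|\le H$.

The scores $\zeta_i=\vartheta'(U_i)/\vartheta(U_i)$ are independent and centered, with variance $4\pi^2$. Differentiating the density of $(1-\sigma)x+\sigma U$ in $x$ gives

$$\partial_i\nabla^ru(x)=-\frac{1-\sigma}\sigma\,\mathbb E[\zeta_i\Delta_x].$$

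Bessel's inequality, applied to each entry of $\Delta_x$, yields $|\nabla^{r+1}u|\le2\pi\kappa H$. Now apply (8) to $h-u$ with $q=r$, and to $u$ with $q=r+1$:

$$\|h-\Pi_\kappa h\|_2\le(2/\kappa)^rH+(2/\kappa)^{r+1}\,2\pi\kappa H\le C_sL\,d^{(s-1)/2}\kappa^{-s}.\qquad∎$$

Finally, we need a standard lattice count. For $t>0$, we have $N_\kappa\le e^{t\kappa^2}(\sum_{l\ge0}e^{-tl^2})^d$. Bound the sum by $1+\frac12\sqrt{\pi/t}$ and take $t=d/(2\kappa^2)$, or bound it by $(1-e^{-t})^{-1}$ and take $e^t=1+d/\kappa^2$. This gives

$$N_\kappa\le\Big(\sqrt e+\kappa\sqrt{\frac{\pi e}{2d}}\Big)^d,\qquad\log N_\kappa\le\kappa^2\log\big(e(1+d/\kappa^2)\big).\tag{9}$$

### 6.6 Proof of Theorems 2 and 4

Let $\kappa=\sqrt D\,\omega/16$, and note that $f-g\in\mathcal H_s^d(2L)$. By Lemmas 4 and 5 and Pythagoras' theorem, it suffices to show that

$$\kappa^{-\bar s}(1\wedge\sqrt d/\kappa)^{s-\bar s}\le16^s\rho\qquad\text{and}\qquad\sqrt{N_\kappa}/m\le C_s\rho^2.$$

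*Case $\omega\ge8$.* Then $d<\log m$, so $D=d$ and the first inequality is immediate. By (9), $N_\kappa\le(1.65+0.13\,\omega)^d\le(\omega/2)^d$. Hence

$$\sqrt{N_\kappa}/m\le2^{-d/2}\omega^{-2s}\le d\,2^{-d/2}\rho^2\le2\rho^2.\tag{10}$$

*Case $\omega<8$.* Then $\kappa^{-\bar s}=16^{\bar s}\omega^{s-\bar s}\rho\le16^s\rho$. Also $\kappa\le\sqrt D/2$, so (9) gives

$$\log N_\kappa\le\tfrac14D\log(5ed/D).$$

We claim that $N_\kappa\le m$. If $D=1$, then $\kappa<1$ and $N_\kappa=1$. If $d\le\log m$, the displayed bound is at most $d$. In the remaining case, $D=(\log m)/y$ with $y=\log(ed/\log m)\ge1$, and the bound equals $\frac14D(\log5+\log y+y)\le Dy=\log m$. Consequently

$$\sqrt{N_\kappa}/m\le m^{-1/2}\le1/\log m\le1/D\le8^{2s}\rho^2.\tag{11}$$

This completes the proof. ∎

### 6.7 Proof of Corollary 1 and Proposition 1

By Theorems 1–4, part (i) of the corollary amounts to deciding when $\rho\to0$. Over $d\le\log m$ this holds uniformly, as one sees by separating $d\le\sqrt{\log m}$ from $d>\sqrt{\log m}$. For $d>\log m$ we have $\rho\asymp D^{-\bar s/2}$, and $D\to\infty$ if and only if $\log d=o(\log m)$.

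For (ii), if $m=\lceil d^{\,b}\rceil$ with $b\ge1$ fixed, then $\rho\to b^{-\bar s/2}$ as $d\to\infty$. The claim follows from Theorems 1–4, since the minimax risk is nonincreasing in $m$.

For the proposition, two given observations share a bin of side $1/k$ with probability at most $Lk^{-d}$. There are at most $2m^2$ pairs, and $\sum_{k\ge2}k^{-d}\le3\cdot2^{-d}$. So under every hypothesis, with probability at least $1-6Lm^22^{-d}$, no two observations share a bin for any $k\ge2$. On this event $(\Gamma_k)_{k\ge1}$ equals a fixed sequence, and the bound follows. ∎

### 6.8 Proof of Theorem 5

Fix $\eta\in(0,1)$. In both regimes $\rho_*\to0$. In regime I, $\omega\to\infty$. In regime II, $y:=\log(d/\log m)\to\infty$ and $y=o(\log m)$.

*Upper bound.* Use (3) with the cosine basis $p_0=1$, $p_l(t)=\sqrt2\cos\pi lt$. In this basis $\pi^2\sum_j|j|^2\langle h,\varphi_j\rangle^2\le\int|\nabla h|^2$ for Lipschitz $h$. Take $\kappa=(1-\eta)L/(\pi\rho_*)$. Then $\|(I-\Pi_\kappa)(f-g)\|_2$ is at most $\rho_*/(1-\eta)$ in the one-sample problem, and at most twice that in the two-sample problem.

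In regime I, (9) gives $N_\kappa\le(\sqrt e+(1-\eta)\omega)^d$, so eventually $\sqrt{N_\kappa}/m\le(1-\eta/2)^{d/2}\omega^{-2}$. In regime II, (9) gives $\log N_\kappa\le(2(1-\eta)^2+o(1))\log m$, so eventually $\sqrt{N_\kappa}/m\le m^{-\eta}$.

In both cases $\sqrt{N_\kappa}/m=o(\rho_*^2)$. By Lemma 4 with $a\to\infty$ slowly, both risks tend to zero when $b>1/(1-\eta)$.

*Lower bound.* Fix $\delta\in(0,1/36]$. We use the field (6), with $\psi(t)=t$ in regime I and $\psi(t)=\sqrt2\cos\pi t$ in regime II. The $L^2[0,1]$ norm $\|\psi'\|_2$ equals $1$ and $\pi$ respectively. Define $\varepsilon$, $K$ and $w$ by

$$\varepsilon=\frac{\rho_*}{(1+\eta)^3},\qquad K=\frac L\varepsilon=(1+\eta)\,w\sqrt d\,\|\psi'\|_2.$$

We show that the conditions of Lemma 1 hold for large $m$.

*Condition (a), regime I.* Here $w=(1+\eta)^2\omega\sqrt{2\pi/e}\to\infty$. Let $\lambda=((1+\eta)\omega)^{-d}$. Eventually $\lambda\le\delta^2\omega^{-d}\le\lambda_*$. By Lemma 3(iii), for fixed $a>0$,

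$$\Psi(\lambda)\le\lambda^{-a}\Big(\sum_l\mu_l^{1+a}\Big)^d=\Big[\Big(\frac{\sqrt e}{1+\eta}\Big)^a(1+a)^{-1/2}+o(1)\Big]^d.$$

The main term in brackets has logarithm $-a\log(1+\eta)+O(a^2)$. For small $a$, the right side therefore tends to zero.

*Condition (a), regime II.* Here $dw^2=2(1+\eta)^4(\log m)/y\to\infty$ and $w\to0$. By Lemma 3(ii), $p\sim w^2$ and $\log(1/p)\sim y$. So eventually $p^{(1-\eta/2)dp}\le m^{-2-\eta}\le\lambda_*$. Lemma 3(i) gives $\Psi(\lambda_*)\to0$.

*Condition (b).* Fix $M>0$. Call $x\in Q$ *good* if $|G(x)|\le M$ and $|\nabla G(x')|\le K$ for all $x'\in Q$ with $|x'-x|\le2M/K$. The restriction of $G$ to the good points is $K$-Lipschitz. This follows from the gradient bound at distances up to $2M/K$, and from $|G|\le M$ at larger distances.

Extend this restriction to a $K$-Lipschitz function on $Q$ by McShane's formula [9], and truncate it at $\pm M$. Call the result $\tilde G$, with $\tilde G=0$ if no point is good. Since $\varepsilon K=L$ and $\varepsilon M\to0$, eventually $\varepsilon\tilde G\in\mathcal B$.

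Let $x$ be uniform on $Q$ and independent of $F$, and let $z=(w\psi(x_i))_i$. If $|x'-x|\le2M/K$, the corresponding point $z'$ satisfies $|z'-z|\le CM/\sqrt d$, which is eventually at most 1. With $S_z$ defined for $q=2$, we get

$$\frac{|\nabla G(x')|}w\le\Big(\sum_i\psi'(x_i)^2\,\partial_iF(z)^2\Big)^{1/2}+CM\Big(\frac1K+\frac1{\sqrt d}\Big)S_z.$$

Given $x$, the vector $\nabla F(z)$ is standard normal. By the law of large numbers, the first term is $(1+o_P(1))\sqrt d\,\|\psi'\|_2$. By (5) and $K\to\infty$, the second is $o_P(\sqrt d)$. The gradient condition at $x$ thus holds with probability tending to one. With $\xi$ standard normal,

$$\mathbb E\operatorname{dist}(G,\varepsilon^{-1}\mathcal B)^2\le\mathbb E\big[(|G(x)|+M)^2\,\mathbb I\{x\text{ is not good}\}\big]\le4\,\mathbb E\big[\xi^2\,\mathbb I\{|\xi|>M\}\big]+o(1).$$

For large $M$ this is eventually at most $\delta^2$, which gives (b). Lemma 1 applies, and letting $\delta,\eta\to0$ completes the proof. ∎

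### 6.9 Proof of Proposition 2

By Lemma 4 and the union bound, the size is at most $B\cdot12/(a^4B)=12/a^4$.

Given $s$, let $\kappa=\sqrt D\,\omega/16$. Since $1\le\omega\le m^{2/d}$, some $b<B$ has $\kappa/2<\kappa_b\le\kappa$. By Lemma 5 and Section 6.6, the approximation error at $\kappa_b$ is at most $C\rho$. Also $N_{\kappa_b}\le N_\kappa$ and $B\le4\log m$.

If $\omega\ge8$, then (10) gives $\sqrt{BN_\kappa}/m\le C(2^{-d/2}\log m)^{1/2}\rho^2$. If $\omega<8$, then (11) gives $\sqrt{BN_\kappa}/m\le\sqrt{B/m}\le C/\log m\le C\rho^2$. In both cases, under the stated separation, Lemma 4 bounds the type II error by $28/a^2$. ∎

## References

1. E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30, 2018. arXiv:1607.08156.
2. S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47, 2019.
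3. P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
5. J. Chhor and A. Carpentier. Local goodness-of-fit testing for Hölder-continuous densities: minimax rates. arXiv:2109.04346.
6. B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *J. Comput. System Sci.* 78, 2012.
7. M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 1990.
8. P. Gács. Reliable computation with cellular automata. *J. Comput. System Sci.* 32, 1986.
9. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
10. Yu. I. Ingster. Adaptive chi-square tests. *J. Math. Sci.* 99, 2000.
11. D. Hsu, C. Sanford, R. Servedio and E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.
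12. Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31, 1987.
13. Yu. I. Ingster and I. A. Suslina. On estimation and detection of smooth function of many variables. *Math. Methods Statist.* 14, 2005.
14. Yu. I. Ingster and I. A. Suslina. On estimation and detection of a function from tensor product spaces. *Zap. Nauchn. Sem. POMI* 351, 2007.
15. M. Kac, W. L. Murdock and G. Szegő. On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* 2, 1953.
16. I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.
17. I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.* 50, 2022.
18. T. Kühn, S. Mayer and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.* 54, 2016.
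19. T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.
20. A. Ramdas, S. Reddi, B. Póczos, A. Singh and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. *AAAI*, 2015.
21. B. Ráth. A short proof of the phase transition for the vacant set of random interlacements. *Electron. Commun. Probab.* 20, 2015.
22. P.-F. Rodriguez and A.-S. Sznitman. Phase transition and level-set percolation for the Gaussian free field. *Comm. Math. Phys.* 320, 2013.
23. A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24, 2023.
24. Y. Wei, M. J. Wainwright and A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 2019.
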